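# Removing the Error of an Imperfect Mean by Covariance Design in Diffusion Probabilistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion probabilistic model (DPM) generates data through $N$ Gaussian transitions whose means are learned, and hence imperfect. Bao et al. (2022b) found the covariance that maximizes the evidence lower bound for a given imperfect mean. The resulting model can remain at a constant KL divergence from the data however large $N$ is. We study the same problem, with the same frozen mean, for the exact likelihood. For Gaussian-smoothed data and any Lipschitz noise prediction network, accurate or not, we construct full covariances with KL divergence $O(\rho_*^N)$, where

$$\rho_*=\min_{\sigma\ge0,\ 0\le\theta\le1}\mathbb E|1+\sigma Z|^\theta<1,\qquad Z\sim\mathcal N(0,1).$$

The base $\rho_*$ is optimal, even for Gaussian data and an arbitrarily small bias in the mean. Diagonal covariances attain the same base, but in dimension $d$ they need $\widetilde\Theta(\sqrt d)$ timesteps in the worst case, against $\Theta(\log d)$ for full covariances. For $d\ge3$, state-dependent isotropic covariances can fail for every $N$. With continuous timesteps, a diagonal covariance given by a conditional expectation removes the error entirely.

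## 1. Introduction

Diffusion probabilistic models (Sohl-Dickstein et al., 2015; Ho et al., 2020; Song et al., 2021) turn noise into data by a Markov chain with Gaussian transitions. Each transition has a mean, which comes from a trained network, and a covariance, which can be chosen afterwards. Bao et al. (2022b) asked how to choose the covariance when the mean is imperfect. They proved that the evidence lower bound (ELBO) is maximized by the true reverse covariance plus the square of the error in the mean.

This solution does not remove the error. On Gaussian data with a biased network, its KL divergence from the data converges to a positive constant as the number of timesteps grows (Proposition 4.1). Later guarantees have the same limitation. Full covariance matching gives a KL divergence of order $N^{-2}$ when the mean is exact (Reeves & Pfister, 2025; Akhtar et al., 2026). Guarantees that allow an inexact mean contain a score error term that does not decrease with $N$ (Benton et al., 2024; Chen et al., 2026; Giapitzakis et al., 2026).

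We show that this error floor is not imposed by the model. We keep the Gaussian transitions, the prior and the imperfect mean, and optimize the covariance for the likelihood itself. The gap to the best possible likelihood then decays exponentially, with no assumption on the accuracy of the network. Our covariance is again built from a squared residual, but the residual is now the displacement of a transport map for a concave cost.

We also prove matching lower bounds. They identify the base of the exponential and separate isotropic, diagonal and full covariances, as summarized in Table 1. Finally, we give a version for continuous timesteps in which the covariance solves a regression problem. All results concern population optima, and we report no experiments.

| Covariance | Worst-case KL as $N\to\infty$ | Timesteps that guarantee KL $\le\delta$ |
|---|---|---|
| ELBO-optimal, full or diagonal | does not tend to $0$ | none for small $\delta$ |
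| Best isotropic, $d\ge3$ | does not tend to $0$ | none for small $\delta$ |
| Best diagonal | $\rho_*^{N+o(N)}$ | $\widetilde\Theta(\sqrt d+\log(1/\delta))$ |
| Best full | $\rho_*^{N+O(\sqrt N)}$ | $\Theta(\log(d/\delta))$ |

*Table 1. Worst case under Assumptions 3.1 and 3.2 with $\Lambda=4$ and $R\le d$. The orders in the last column are for $\delta<1/2$ and large $d/\delta$. The tilde hides powers of $\log(8d)$.*

## 2. Background

A DPM on $\mathbb R^d$ is the Markov chain

$$x_N\sim\mathcal N(0,I),\qquad p(x_{n-1}|x_n)=\mathcal N\big(\mu_n(x_n),\Sigma_n(x_n)\big),\quad n=N,\dots,1. \tag{1}$$

We write $p_n$ for the law of $x_n$ under (1), $q$ for the data law and $|\cdot|$ for the Euclidean norm. A covariance $\Sigma_n$ is a Borel function with positive definite values. It is *diagonal* if all its values are diagonal, *isotropic* if they are multiples of $I$, and *full* if it is unrestricted. All three kinds may depend on the state. The letters $C,c_0$ denote positive absolute constants.

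The forward process of Ho et al. (2020) starts from $x_0\sim q$ and has transitions $q(x_n|x_{n-1})=\mathcal N(\sqrt{\alpha_n}x_{n-1},\beta_nI)$, where $\alpha_n=1-\beta_n$. Put $\bar\beta_n=1-\alpha_1\cdots\alpha_n$. A noise prediction network $\hat\epsilon_n$ determines the mean

$$\mu_n(x)=\frac1{\sqrt{\alpha_n}}\Big(x-\frac{\beta_n}{\sqrt{\bar\beta_n}}\,\hat\epsilon_n(x)\Big). \tag{2}$$

Maximizing the ELBO amounts to minimizing the divergence $D_{\rm KL}(q(x_{0:N})\|p(x_{0:N}))$ between whole paths. For a fixed mean, Bao et al. (2022b, Theorem 3.3 and Appendix B) show that the best full covariance is

$$\Sigma^{\rm elbo}_n(x_n)=\mathrm{Cov}_q[x_{n-1}|x_n]+rr^\top,\qquad r=\mu_n(x_n)-\mathbb E_q[x_{n-1}|x_n], \tag{3}$$

and that the best diagonal covariance is the diagonal of (3).

Maximizing the expected log-likelihood $\mathbb E_q\log p_0(x_0)$ amounts instead to minimizing $D_{\rm KL}(q\|p_0)$. For fixed means and a class $\mathcal C\in\{\rm full,diag,iso\}$, we therefore define the *likelihood gap*

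$$G_N^{\mathcal C}=\inf_{\Sigma_1,\dots,\Sigma_N\in\mathcal C}D_{\rm KL}(q\|p_0). \tag{4}$$

The path divergence is an upper bound on $D_{\rm KL}(q\|p_0)$, so (3) minimizes a surrogate for (4).

## 3. Method

Section 3.1 constructs the covariance and Section 3.2 bounds its likelihood gap. Proofs are collected in Appendix A. We use two assumptions.

**Assumption 3.1.** (Data) $q=\nu*\mathcal N(0,s^2I)$, where $0<s\le1$ and $\nu$ has a finite first moment. We put $R=(\sqrt d+\mathbb E_\nu|y|)/s$.

This is the smoothing produced by early stopping. The law $\nu$ may be discrete or supported on a manifold, and our step counts depend on $s$ only through $\log R$.

**Assumption 3.2.** (Mean) There are $\ell_1,\dots,\ell_N\in[0,\frac12]$ with $\sum_n\ell_n\le\Lambda$ such that $x\mapsto\mu_n(x)-x$ is $\ell_n$-Lipschitz and $|\mu_n(0)|\le\ell_n\sqrt d$.

This assumption does not relate the mean to the data. Suppose that $\beta_n\le S/N$, that $\hat\epsilon_n$ is $L$-Lipschitz and that $|\hat\epsilon_n(0)|\le L\sqrt d$. Then (2) satisfies it for all large $N$, with $\Lambda=S+\sqrt2L(S+2)$ (Appendix A.2).

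### 3.1. A Covariance from the Transport Residual

Centered noise cannot decrease $\mathbb E|x-y|^\theta$ for $\theta\ge1$, by Jensen's inequality. For $\theta<1$ it can. Adding Gaussian noise of covariance $\sigma^2(x-y)(x-y)^\top$ to $x$ multiplies $x-y$ by $1+\sigma Z$. Define

$$\rho(\theta)=\min_{\sigma\ge0}\mathbb E|1+\sigma Z|^\theta,\qquad \rho_*=\min_{0\le\theta\le1}\rho(\theta),$$

and let $\sigma_\theta$ attain the first minimum. Lemma A.1 shows that $\rho_*<1$ and that it is attained at some $\theta_*\in(0,1)$. Numerically $\rho_*\approx0.96$; no proof uses this value. This scalar contraction is known in control theory (Mao, 1994; Ranade & Sahai, 2017). We apply it to a transport cost between distributions.

Fix $\theta\in(0,1)$. The two classes use the following cost $c$ and squaring operation $\Gamma$:

$$\text{full: }\ c(r)=|r|^\theta,\ \ \Gamma(r)=rr^\top;\qquad\quad \text{diagonal: }\ c(r)=\sum_i|r_i|^\theta,\ \ \Gamma(r)=\mathrm{diag}(r_1^2,\dots,r_d^2).$$

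Let $W(p,p')$ be the infimum of $\mathbb E\,c(x-y)$ over couplings of $x\sim p$ and $y\sim p'$. We write $T_\#p$ for the image of $p$ under a map $T$.

Under Assumption 3.2 each $\mu_n$ is a homeomorphism. We pull the data back through the imperfect means by setting

$$\nu_0=\nu,\qquad \nu_n=(\mu_n^{-1})_\#\nu_{n-1}.$$

A noiseless chain started from $\nu_N$ would end exactly at $\nu$. The covariance will draw $p_n$ towards $\nu_n$.

Fix a tolerance $\eta>0$ and proceed from $n=N$ down to $n=1$. Given $p_n$, choose a Borel map $T_n$ with $(T_n)_\#p_n=\nu_{n-1}$ whose *transport residual* $r_n(x)=\mu_n(x)-T_n(x)$ satisfies

$$\mathbb E_{p_n}c(r_n)\le W\big((\mu_n)_\#p_n,\nu_{n-1}\big)+\eta. \tag{5}$$

Such a map exists by Lemma A.2. Then set

$$\Sigma_n(x)=\eta^2I+\sigma_\theta^2\,\Gamma(r_n(x))\quad(n\ge2),\qquad\quad \Sigma_1(x)=s^2I+\Gamma(r_1(x)). \tag{6}$$

These are deterministic functions of the current state, so the model has exactly the form (1). The last transition applies the correction (3) of Bao et al. (2022b) to the transport residual. The earlier transitions make that residual exponentially small in the cost $c$.

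### 3.2. The Likelihood Gap with an Imperfect Mean

**Theorem 3.3.** (Exponential decay of the likelihood gap) *Suppose Assumptions 3.1 and 3.2 hold. For every $\theta\in(0,1)$, with $K=d^{1-\theta/2}$,*

$$G_N^{\rm full}\le\frac{(e^{3\Lambda}R)^\theta}{\theta}\,\rho(\theta)^{N-1}, \tag{7}$$

$$G_N^{\rm diag}\le\frac{K(e^{2\Lambda}R)^\theta}{\theta}\,\exp\big(K\Lambda^\theta N^{1-\theta}\big)\,\rho(\theta)^{N-1}. \tag{8}$$

*The covariances (6) meet these bounds up to an additive term that tends to $0$ with $\eta$.*

For fixed $d,\Lambda,R$, the choice $\theta=\theta_*$ gives $G_N^{\rm full}=O(\rho_*^N)$ and $G_N^{\rm diag}\le\rho_*^Ne^{o(N)}$. In high dimension the diagonal bound is better with $\theta$ close to $1$, which leads to the following counts.

**Corollary 3.4.** (Number of timesteps) *Under the same assumptions, let $0<\delta\le\frac12$. Then*

1. *$G_N^{\rm full}\le\delta$ whenever $N\ge C(\Lambda+\log(R/\delta))$;*
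2. *$G_N^{\rm diag}\le\delta$ whenever $N\ge C(\Lambda\sqrt d+\log(R/\delta))\log^2(8d)$.*

The gap still vanishes if the network is discontinuous, although our bound is then slower.

**Proposition 3.5.** (Means without regularity) *Suppose Assumption 3.1 holds and the means are Borel with $|\mu_n(x)-x|\le\ell(\sqrt d+|x|)$. Let $\bar\rho=(1+\rho(\frac12))/2<1$. If $d^{3/4}\sqrt\ell\le1-\bar\rho$, then*

$$G_N^{\rm diag}\le Cd^{3/4}\sqrt R\,\big(\bar\rho^{\,N}+\sqrt\ell\big).$$

For a network with $|\hat\epsilon_n(x)|\le L(\sqrt d+|x|)$ and a schedule with $\beta_n\le S/N$, one can take $\ell=O(N^{-1/2})$. Hence $G_N^{\rm diag}\to0$ for every such network.

## 4. Optimality

The lower bounds use the simplest data, $q=\mathcal N(0,I)$, for which the prior is exact. This is Assumption 3.1 with $\nu=\delta_0$, $s=1$ and $R=\sqrt d$. Take the constant schedule $\alpha_n=a^2$ with $a=e^{-1/N}$. The perfect network is $\sqrt{\bar\beta_n}\,x$, and we perturb it to $\hat\epsilon_n(x)=\sqrt{\bar\beta_n}\,(x-b(x))$. By (2),

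$$\mu_n(x)=ax+h\,b(x),\qquad h=2\sinh(1/N). \tag{9}$$

We consider two perturbations.

- **Model A.** The vector $b(x)=b$ is constant, with $0<|b|\le\sqrt d$.
- **Model B.** $b(x)=\zeta(\sqrt d+|\Pi x|)v$, where $0<\zeta\le1$, $v=(1,\dots,1)^\top/\sqrt d$ and $\Pi=I-vv^\top$.

Both satisfy Assumption 3.2 for $N\ge8$, with $\ell_n=4/N$ and $\Lambda=4$. Their mean squared network errors per coordinate are at most $|b|^2/d$ and $4\zeta^2$, which can be arbitrarily small.

### 4.1. The Optimal Rate for Full Covariances

We first evaluate the ELBO-optimal covariance.

**Proposition 4.1.** (Error floor of the ELBO optimum) *In Model A, with the covariance (3) or its diagonal,*

$$\lim_{N\to\infty}D_{\rm KL}(q\|p_0)=2(1-e^{-1})^2|b|^2.$$

Theorem 3.3 replaces this constant by $O(\rho_*^N)$. No covariance achieves a smaller base.

**Theorem 4.2.** (Lower bound for all covariances) *In Model A:*

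1. *$G_N^{\rm full}\ge\rho_*^Ne^{-C\sqrt N}$ for all $N\ge N_0$, where $N_0$ depends only on $|b|$. Consequently*
$$\lim_{N\to\infty}(G_N^{\rm full})^{1/N}=\lim_{N\to\infty}(G_N^{\rm diag})^{1/N}=\rho_*.$$
2. *$G_N^{\rm full}\ge\frac12$ whenever $900\cdot25^N\le|b|$.*

Part 2 with $|b|=\sqrt d$ shows that $\Omega(\log d)$ timesteps are necessary. The proof of Part 1 has two steps. To cancel a bias with centered noise, the chain must send some mass far from the data. A change of measure then shows that at least a fraction $\rho_*^Ne^{-O(\sqrt N)}$ of that mass fails to return.

### 4.2. The Limits of Diagonal and Isotropic Covariances

Bao et al. (2022b) prove that, for Gaussian mixtures, diagonal covariances give a strictly larger ELBO than state-independent isotropic ones. For the likelihood with an imperfect mean, the three classes differ in the order of the number of timesteps they need.

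**Theorem 4.3.** (Lower bound for diagonal covariances) *In Model B, $G_N^{\rm diag}\ge\frac12$ whenever $N\sqrt{\log(16N)}\le\zeta\sqrt d/100$.*

The factor $\sqrt d$ in Corollary 3.4 is therefore necessary up to logarithms. On the same model, full covariances reach any fixed accuracy with $O(\log d)$ timesteps.

**Theorem 4.4.** (Lower bound for isotropic covariances) *In Model A with $d\ge3$, we have $\inf_NG_N^{\rm iso}>0$.*

## 5. Extension to Continuous Timesteps

The covariance (6) is defined through transport maps. With continuous timesteps, a conditional expectation is enough, and the data need no smoothing.

Let $t\in[0,1]$ run from noise to data, and let $f(t,x)$ be the imperfect reverse drift. Assume that $f$ is Borel, $L(t)$-Lipschitz in $x$, and satisfies $|f(t,0)|\le L(t)$, where $\int_0^1L<\infty$. Draw $y_1\sim q$ and solve $\dot y_t=f(t,y_t)$ backwards. With $X_0\sim\mathcal N(0,I)$ and a Brownian motion $B$, independent of each other and of $y_1$, define the training process

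$$\mathrm dX_t=f(t,X_t)\,\mathrm dt+(1-t)^{-1/2}\,\mathrm{diag}(X_t-y_t)\,\mathrm dB_t,\qquad t<1.$$

Let $g_t(x)$ be a jointly measurable version of $\mathbb E[(X_t-y_t)^2|X_t=x]$, where the square is taken coordinatewise.

**Proposition 5.1.** (Exact correction) *If $q$ has a finite second moment, the equation*

$$\mathrm d\hat X_t=f(t,\hat X_t)\,\mathrm dt+(1-t)^{-1/2}\,\mathrm{diag}\big(g_t(\hat X_t)\big)^{1/2}\mathrm d\hat B_t,\qquad\hat X_0\sim\mathcal N(0,I),$$

*has a weak solution on $[0,1)$ whose law at time $t$ converges weakly to $q$ as $t\to1$.*

If $q$ has a finite fourth moment, $g_t$ minimizes $\mathbb E|(X_t-y_t)^2-g(X_t)|^2$ over functions $g$. This is the squared-residual regression of Bao et al. (2022b), with a different residual and a different training process. We do not claim uniqueness of the weak solution or a discretization rate for it.

## 6. Related Work

**Covariance design.** Nichol & Dhariwal (2021) learn diagonal covariances. Bao et al. (2022a; 2022b) derive the ELBO-optimal ones, and Ou et al. (2025) and Xia et al. (2026) develop estimators of the reverse covariance. The closest quantitative results are those of Reeves & Pfister (2025) and Akhtar et al. (2026), who bound the path divergence by $O(N^{-2})$ when the mean and the full covariance are exact. For the path divergence, (3) cannot be improved. Our gain comes from allowing the intermediate laws to differ from those of the forward process.

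**Sampling with an imperfect score.** The bounds of Chen et al. (2023) and Benton et al. (2024) add a score error term to a discretization term. Chen et al. (2026) obtain a cost polylogarithmic in the accuracy with a different sampler, and retain a score error term. Giapitzakis et al. (2026) sharpen that term and show that it is unavoidable when only the estimated score is available. There is no conflict with our results, since our covariance, like (3), depends on the data law as well as on the network.

**Control by noise.** Stabilization by multiplicative noise is classical (Mao, 1994). The quantity $-\theta^{-1}\log\rho(\theta)$ is the $\theta$-th moment control capacity of Ranade & Sahai (2017) for a Gaussian gain. They also bound the variance of $\log|1+\sigma Z|$ uniformly in $\sigma$, which is the untilted case of the bound in Lemma A.1(3). Their problem is to stabilize a scalar state at a point. Dudley (1977) showed that stochastic integrals can have arbitrary terminal values, including ones with nonzero mean. Holderrieth et al. (2025) observe that a drift-free diffusion with a regressed coefficient can be a generative model.

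**Tools.** Lemma A.2 is an elementary version of the equality of the Monge and Kantorovich values (Pratelli, 2007). Theorem 4.3 uses the sign symmetry of self-normalized sums (Efron, 1969). Theorem 4.4 uses the superharmonic obstruction from Skorokhod embedding (Rost, 1971). Proposition 5.1 rests on Markovian projection (Gyöngy, 1986; Brunick & Shreve, 2013).

## 7. Conclusion

We have determined how much likelihood the covariance can recover from an imperfect mean. The worst-case gap decays with base exactly $\rho_*$, whereas the ELBO-optimal covariance can leave a constant gap. Full covariances need $\Theta(\log d)$ timesteps, diagonal ones need $\widetilde\Theta(\sqrt d)$, and isotropic ones can fail altogether.

Three limitations remain. First, (6) is optimal in its worst-case exponential rate and need not be the exact maximizer for a given instance. Second, we give no computational or statistical guarantee for estimating it. Third, it can be unbounded, and it moves the error onto rare, distant samples. In Model A, for example, the mean of $p_0$ stays biased whenever the noise is integrable. The guarantee thus covers likelihood and total variation, but does not extend to moments or to the reverse KL divergence.

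## A. Proof

### A.1. Proof of Theorem 3.3, Corollary 3.4 and Proposition 3.5

Put $\psi_\sigma(\theta)=\log\mathbb E|1+\sigma Z|^\theta$. This function is smooth and convex on $\theta>-1$. It satisfies $\psi_\sigma(0)=0$ and, by Jensen's inequality, $\psi_\sigma(1)\ge0$.

**Lemma A.1.** (Scalar estimates)

1. *For $0<\omega\le\frac12$, we have $\rho(1-\omega)\le1-\omega/(128\log(192/\omega))$.*
2. *The minima defining $\rho(\theta)$ and $\rho_*$ are attained, with $\theta_*\in(0,1)$ and $\frac12\le\rho_*<1$.*
3. *For all $\sigma\ge0$, $\mathbb E|1+\sigma Z|^{-1/2}\le5$. There is an absolute constant $V$ with $\psi_\sigma''(\theta)\le V$ for all $\sigma\ge0$ and $\theta\in[0,1]$.*

*Proof.* (1) Let $\theta=1-\omega$. For $|u|\le1$, Taylor's theorem gives $(1+u)^\theta\le1+\theta u-\omega u^2/16$, because $\theta\ge\frac12$ and $z^{\theta-2}\ge\frac14$ on $(0,2]$. For $|u|>1$ we have $|1+u|^\theta\le1+u^2$. Take $u=\sigma Z$. The linear term averages to zero by symmetry, so

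$$\mathbb E|1+\sigma Z|^\theta\le1-\sigma^2\Big(\frac\omega{16}-2\,\mathbb E\big[Z^2\mathbf 1_{|Z|>1/\sigma}\big]\Big).$$

By Cauchy–Schwarz, the last expectation is at most $3e^{-1/(4\sigma^2)}$. With $\sigma^2=1/(4\log(192/\omega))$, the bracket is at least $\omega/32$.

(2) We have $\psi_\sigma(\theta)\ge\theta\,\mathbb E\log|1+\sigma Z|$, and the expectation tends to infinity with $\sigma$. Both minimizations can therefore be restricted to a compact set, on which the objective is continuous. Part 1 gives $\rho_*<1$, which excludes $\theta_*\in\{0,1\}$. Also $\rho_*\ge\mathbb P(Z\ge0)=\frac12$.

(3) The case $\sigma=0$ is trivial. Let $\varphi$ be the standard normal density. On $[-\frac12,\frac12]$, the density of $1+\sigma Z$ is at most $2\sup_tt\varphi(t)<1$. Hence

$$\mathbb E|1+\sigma Z|^{-1/2}\le\sqrt2+\int_{-1/2}^{1/2}|u|^{-1/2}\mathrm du<5.$$

Next, let $U=(1+\sigma Z)/\max(1,\sigma)$. Then $\psi_\sigma''(\theta)$ is the variance of $\log|U|$ under the law weighted by $|U|^\theta$. Since $\mathbb E|U|^\theta\ge\mathbb P(U\ge1)\ge\mathbb P(Z\ge1)$,

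$$\psi_\sigma''(\theta)\le\frac{\mathbb E[(1+|U|)\log^2|U|]}{\mathbb P(Z\ge1)}.$$

The Gaussian variable $U$ has mean and variance in $[0,1]$, and density at most $1$ on $[-\frac12,\frac12]$. The right side is therefore bounded uniformly. ∎

Both costs $c$ of Section 3.1 are even and subadditive. With $K=d^{1-\theta/2}$, they satisfy

$$|r|^\theta\le c(r)\le\sum_i|r_i|^\theta\le K|r|^\theta. \tag{10}$$

**Lemma A.2.** (Transport maps) *Let $p$ be an atomless law on $\mathbb R^d$, $\mu:\mathbb R^d\to\mathbb R^d$ a Borel map, $\nu'$ a law and $\eta>0$. There is a Borel map $T$ with $T_\#p=\nu'$ and $\mathbb E_pc(\mu(x)-T(x))\le W(\mu_\#p,\nu')+\eta$.*

*Proof.* Take a coupling $\pi$ of $\mu_\#p$ and $\nu'$ whose cost is within $\eta/2$ of the infimum. Partition $\mathbb R^d$ into countably many cubes $Q_j$ with centers $z_j$, so small that $c(z-z_j)\le\eta/4$ on $Q_j$. Let $A_j=\mu^{-1}(Q_j)$.

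The restriction of $p$ to $A_j$ is atomless and has the same mass as $\pi(Q_j\times\cdot)$. An atomless finite Borel measure on $\mathbb R^d$ can be mapped onto any Borel measure of the same mass. Let $T$ be such a map on each $A_j$. Then $T_\#p=\nu'$. Using subadditivity twice,

$$\int_{A_j}c(\mu-T)\,\mathrm dp\le\int_{Q_j\times\mathbb R^d}c(z_j-y)\,\mathrm d\pi+\frac\eta4p(A_j)\le\int_{Q_j\times\mathbb R^d}c(z-y)\,\mathrm d\pi+\frac\eta2p(A_j).$$

Summing over $j$ proves the claim. ∎

**Lemma A.3.** (One transition) *Let $T_\#p=\nu'$ and $r=\mu-T$. Let $p'$ be the law of $x'\sim\mathcal N(\mu(x),\Sigma(x))$ when $x\sim p$.*

1. *If $\Sigma=\eta^2I+\sigma_\theta^2\Gamma(r)$, then $W(p',\nu')\le\rho(\theta)\,\mathbb E_pc(r)+d\eta^\theta$.*
2. *If $\Sigma=s^2I+\Gamma(r)$, then $D_{\rm KL}(\nu'*\mathcal N(0,s^2I)\,\|\,p')\le\mathbb E_pc(r)/(\theta s^\theta)$.*

*Proof.* (1) We may realize $x'$ through

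$$x'_i-T_i(x)=r_i(x)(1+\sigma_\theta Z_i)+\eta Z_i'.$$

Here the $Z_i$ are standard normal, all equal in the full case and independent in the diagonal case. The vector $Z'$ is standard normal, and $x,Z,Z'$ are independent. The pair $(x',T(x))$ couples $p'$ and $\nu'$. The first summand has expected cost $\rho(\theta)\mathbb E_pc(r)$. The second has expected cost at most $d\eta^\theta$ by (10).

(2) The two laws are the mixtures over $x\sim p$ of $\mathcal N(T(x),s^2I)$ and $\mathcal N(\mu(x),\Sigma(x))$. By joint convexity, their divergence is at most

$$\tfrac12\,\mathbb E_p\Big[\mathrm{tr}\big(\Sigma^{-1}(s^2I+rr^\top)\big)-d+\log\det(\Sigma/s^2)\Big].$$

The trace equals $d$ in both cases. The log-determinant is $\log(1+|r|^2/s^2)$ in the full case and $\sum_i\log(1+r_i^2/s^2)$ in the diagonal case. Finally, for $u\ge0$,

$$\tfrac12\log(1+u^2)=\theta^{-1}\log\big((1+u^2)^{\theta/2}\big)\le\theta^{-1}\log(1+u^\theta)\le u^\theta/\theta.\qquad∎$$

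**Proof of Theorem 3.3.** Each $\mu_n$ is the identity plus a contraction, and hence a homeomorphism. Let $y_0\sim\nu$ and $y_n=\mu_n^{-1}(y_{n-1})$, so that $y_n\sim\nu_n$. Since $|y_n-y_{n-1}|\le\ell_n(\sqrt d+|y_n|)$ and $\ell_n\le\frac12$,

$$\sqrt d+|y_n|\le\frac{\sqrt d+|y_{n-1}|}{1-\ell_n}\le e^{2\ell_n}(\sqrt d+|y_{n-1}|).$$

For an independent $x_N\sim\mathcal N(0,I)$, it follows that $\mathbb E|x_N-y_N|\le\sqrt d+\mathbb E|y_N|\le e^{2\Lambda}sR$. Put $w_n=W(p_n,\nu_n)$. By Jensen's inequality and (10),

$$w_N\le(e^{2\Lambda}sR)^\theta\quad\text{(full)},\qquad w_N\le K(e^{2\Lambda}sR)^\theta\quad\text{(diagonal)}.$$

Next, $c(\mu_n(x)-\mu_n(y))\le k_n\,c(x-y)$. In the full case this holds with $k_n=e^{\theta\ell_n}$. In the diagonal case, subadditivity and (10) give it with $k_n=1+K\ell_n^\theta$. Applying $\mu_n$ to both components of a coupling yields

$$W\big((\mu_n)_\#p_n,\nu_{n-1}\big)\le k_nw_n.$$

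Every $p_n$ is a mixture of nondegenerate Gaussians, so it is atomless and Lemma A.2 supplies the map in (5). Lemma A.3 now gives

$$w_{n-1}\le\rho(\theta)(k_nw_n+\eta)+d\eta^\theta\quad(n\ge2),\qquad D_{\rm KL}(q\|p_0)\le\frac{k_1w_1+\eta}{\theta s^\theta}.$$

Iterating,

$$D_{\rm KL}(q\|p_0)\le\frac{w_N\,\rho(\theta)^{N-1}}{\theta s^\theta}\prod_{n=1}^Nk_n+o(1)\qquad(\eta\to0).$$

The product is at most $e^{\theta\Lambda}$ in the full case. In the diagonal case it is at most $\exp(K\sum_n\ell_n^\theta)$, and $\sum_n\ell_n^\theta\le\Lambda^\theta N^{1-\theta}$ by concavity. ∎

**Proof of Corollary 3.4.** Part 1 follows from (7) with $\theta=\theta_*$, since $R\ge1$.

For Part 2, put $\omega=1/\log(8d)\le\frac12$ and $\theta=1-\omega$. Lemma A.1(1) gives $\rho(\theta)\le e^{-\gamma}$ with $\gamma=c_0\omega^2\le1$. Since $1/\theta\le1+2\omega$,

$$K^{1/\theta}\le d^{1/2+2\omega}\le e^2\sqrt d,\qquad(2/\gamma)^{1/\theta}\le(2/\gamma)^{1+2\omega}\le C/\gamma.$$

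Hence $K(\Lambda/N)^\theta\le\gamma/2$ once $N$ exceeds a constant multiple of $\Lambda\sqrt d/\gamma$. Then (8) and $K\le d\le R^2$ give

$$G_N^{\rm diag}\le2e^{2\Lambda}R^3e^{\gamma-\gamma N/2},$$

which is at most $\delta$ under the stated condition. ∎

**Proof of Proposition 3.5.** Use the diagonal construction with $\theta=\frac12$, $K=d^{3/4}$ and $\nu_n=\nu$ for every $n$. By (10) and the growth condition,

$$c(\mu_n(x)-y)\le c(x-y)+K\sqrt\ell\,\big(\sqrt d+|y|+|x-y|\big)^{1/2}\le(1+K\sqrt\ell)\,c(x-y)+K\sqrt\ell\,(\sqrt d+|y|)^{1/2}.$$

With $w_n=W(p_n,\nu)$, this gives

$$W((\mu_n)_\#p_n,\nu)\le(1+K\sqrt\ell)w_n+K\sqrt{\ell sR}.$$

The hypothesis implies $\rho(\frac12)(1+K\sqrt\ell)\le\bar\rho$. Lemmas A.2 and A.3 need no continuity of the mean. Up to terms that vanish with $\eta$, they give $w_{n-1}\le\bar\rho\,w_n+K\sqrt{\ell sR}$ for $n\ge2$. Since $w_N\le K\sqrt{sR}$, we obtain, up to such terms,

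$$w_1\le K\sqrt{sR}\,\Big(\bar\rho^{\,N-1}+\frac{\sqrt\ell}{1-\bar\rho}\Big),\qquad D_{\rm KL}(q\|p_0)\le\frac2{\sqrt s}\big(2w_1+K\sqrt{\ell sR}\big).\qquad∎$$

### A.2. Verification of Assumption 3.2 for Lipschitz Networks

For $\beta_n\le\frac12$ we have $\alpha_n^{-1/2}-1\le\beta_n$ and $\alpha_n^{-1/2}\le\sqrt2$. In (2) we may therefore take

$$\ell_n=\beta_n+\sqrt2L\,\beta_n/\sqrt{\bar\beta_n}.$$

Since $\bar\beta_n\ge\beta_n$, we have $\ell_n\le S/N+L\sqrt{2S/N}$, which is at most $\frac12$ for large $N$. The same estimate gives the value of $\ell$ stated after Proposition 3.5. The identity $\beta_n=(\bar\beta_n-\bar\beta_{n-1})+\bar\beta_{n-1}\beta_n$ implies

$$\beta_n/\sqrt{\bar\beta_n}\le2\Big(\sqrt{\bar\beta_n}-\sqrt{\bar\beta_{n-1}}\Big)+\beta_n.$$

Summing gives $\sum_n\ell_n\le S+\sqrt2L(S+2)$.

### A.3. Proof of Proposition 4.1 and Theorem 4.2

Write $\xi_n=x_{n-1}-\mu_n(x_n)$. In Model A, iterating (9) gives

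$$x_0=m+a^Nx_N+a^{N-1}\xi_N+\dots+a\xi_2+\xi_1, \tag{11}$$

where

$$m=h\sum_{j=0}^{N-1}a^j\,b=(1+a^{-1})(1-e^{-1})\,b.$$

In particular $|b|\le|m|\le3|b|$. Let $z_0=m,z_1,\dots,z_{N+1}=x_0$ be the partial sums in (11), and let $\mathcal F_k$ be their filtration. Whatever the covariances, $z_k-z_{k-1}$ is a centered nondegenerate Gaussian vector given $\mathcal F_{k-1}$.

Below, $\mathrm{TV}$ is the total variation distance between $q$ and $p_0$. Pinsker's inequality states that $D_{\rm KL}(q\|p_0)\ge2\,\mathrm{TV}^2$.

**Proof of Proposition 4.1.** The true reverse transition is $\mathcal N(ax_n,(1-a^2)I)$. The covariance is thus $(1-a^2)I+h^2\Gamma(b)$, which is independent of the state. By (11),

$$p_0=\mathcal N\Big(m,\ I+h^2\sum_{j<N}a^{2j}\,\Gamma(b)\Big).$$

Since $Nh^2\to0$ and $m\to2(1-e^{-1})b$, the Gaussian KL formula gives the limit. ∎

**Lemma A.4.** (Failure to return) *Let $M_0\ne0$ be deterministic, and let $M_1,\dots,M_J$, with $J\le N$, be a real adapted process. Suppose each increment is conditionally a centered Gaussian. With $A=2\sqrt V$,*

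$$\mathbb P\big(|M_J|\ge|M_0|e^{-A\sqrt N}\big)\ge\tfrac12\rho_*^Ne^{-A\sqrt N}.$$

*Proof.* Almost surely no $M_k$ vanishes. We can thus write $M_k=M_{k-1}(1+\sigma_kZ_k)$, where $\sigma_k\ge0$ is determined by the past and $Z_k$ is conditionally standard normal. Put $Y_k=\log|1+\sigma_kZ_k|$.

Let $\theta_k$ be the smallest minimizer of $\psi_{\sigma_k}$ on $[0,1]$. It is a Borel function of $\sigma_k$, because $\psi$ is jointly continuous. Since $\psi_\sigma(1)\ge\psi_\sigma(0)$, we have $\theta_k<1$. The first-order conditions and the definition of $\rho_*$ give

$$\psi_{\sigma_k}'(\theta_k)\ge0,\qquad\theta_k\psi_{\sigma_k}'(\theta_k)=0,\qquad\psi_{\sigma_k}(\theta_k)\ge\log\rho_*. \tag{12}$$

Define a probability measure by

$$\frac{\mathrm d\tilde{\mathbb P}}{\mathrm d\mathbb P}=\prod_{k=1}^J\exp\big(\theta_kY_k-\psi_{\sigma_k}(\theta_k)\big).$$

Under $\tilde{\mathbb P}$, the variable $Y_k$ has conditional mean $\psi'_{\sigma_k}(\theta_k)$ and conditional variance at most $V$. By (12), $\sum_k\theta_kY_k$ is then a martingale sum of variance at most $NV$. Likewise, $\sum_kY_k$ is a martingale sum of variance at most $NV$ plus a nonnegative term. By Chebyshev's inequality, the event

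$$F=\Big\{\sum_kY_k\ge-A\sqrt N,\ \ \sum_k\theta_kY_k\le A\sqrt N\Big\}$$

has $\tilde{\mathbb P}(F)\ge1-\frac14-\frac14$. On $F$ we have $|M_J|\ge|M_0|e^{-A\sqrt N}$, and (12) gives $\mathrm d\mathbb P/\mathrm d\tilde{\mathbb P}\ge\rho_*^Ne^{-A\sqrt N}$. ∎

**Proof of Theorem 4.2.** Fix any covariances and let $M_k=\langle z_k,b\rangle/|b|$. Then $M_0=|m|$, and the increments $\Delta_k=M_k-M_{k-1}$ are conditionally centered Gaussians. Under $q$, the corresponding coordinate $\langle x,b\rangle/|b|$ is standard normal.

*Part 1.* Put $D=Ne^{A\sqrt N}$ and take $N$ so large that $D\ge3|b|$. Let $\tau$ be the first $k\le N+1$ with $|M_k|>D$, and put $\tau=\infty$ if there is none. Note that $\tau\ge1$. Define

$$\tilde M=M_0+\sum_{k=1}^{N+1}\Delta_k\,\mathbf 1_{k\le\tau}\,\mathbf 1_{|\Delta_k|\le2D}.$$

Each summand is bounded and conditionally symmetric, so $\mathbb E\tilde M=|m|$. All increments before time $\tau$ have size at most $2D$. Hence $\tilde M=M_{N+1}$ when $\tau=\infty$, and $|\tilde M|\le3D$ always.

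Let $\phi(u)=u\mathbf 1_{|u|\le D}$. Then $|\tilde M-\phi(M_{N+1})|\le4D\mathbf 1_{\tau<\infty}$. Since $\mathbb E\phi(Z)=0$, we also have $|\mathbb E\phi(M_{N+1})|\le2D\,\mathrm{TV}$. Therefore

$$|b|\le|m|\le2D\,\mathrm{TV}+4D\,\mathbb P(\tau<\infty).$$

If $\mathrm{TV}\ge|b|/(4D)$, Pinsker's inequality gives $D_{\rm KL}(q\|p_0)\ge|b|^2/(8D^2)$. For large $N$ this exceeds the claimed bound with $C=2A+1$.

Otherwise $\mathbb P(\tau<\infty)\ge|b|/(8D)$. At most $N$ increments follow time $\tau$, so we may apply Lemma A.4 conditionally on $\mathcal F_\tau$. For the set $E=\{x:|\langle x,b\rangle|\ge N|b|\}$, it gives

$$p_0(E)\ge\frac{|b|}{16N}\,\rho_*^Ne^{-2A\sqrt N}.$$

On the other hand $q(E)\le2e^{-N^2/2}$, which is at most $p_0(E)/4$ for $N\ge N_0(|b|)$. The Hellinger bound on the KL divergence now yields

$$D_{\rm KL}(q\|p_0)\ge\int(\sqrt{p_0}-\sqrt q)^2\ge\big(\sqrt{p_0(E)}-\sqrt{q(E)}\big)^2\ge p_0(E)/4.$$

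This proves the lower bound, again with $C=2A+1$. The two limits follow from $G_N^{\rm full}\le G_N^{\rm diag}$ and (8) at $\theta=\theta_*$.

*Part 2.* Applying Lemma A.1(3) to each of the $N+1$ increments gives

$$\mathbb P(|M_{N+1}|\le1)\le\mathbb E|M_{N+1}|^{-1/2}\le5^{N+1}|b|^{-1/2}\le\tfrac16.$$

Since $\mathbb P(|Z|\le1)>\frac23$, we have $\mathrm{TV}\ge\frac12$. Pinsker's inequality completes the proof. ∎

### A.4. Proof of Theorems 4.3 and 4.4

**Proof of Theorem 4.3.** Put

$$t=\sqrt{2\log(16N)},\qquad\kappa=t\sqrt{2/d},\qquad H=2\zeta\sqrt d/e.$$

The hypothesis gives $H\ge50Nt$. In particular $t^2\le d/2$. Since $h\ge2/N$, we also have

$$h\zeta/e\ge H/(N\sqrt d)\ge2\kappa. \tag{13}$$

Fix any diagonal covariances. Given the past and the absolute values of the coordinates of $\xi_n$, their signs are independent and uniform. By Hoeffding's inequality,

$$\mathbb P\big(|\langle v,\xi_n\rangle|>t|\xi_n|/\sqrt d\big)\le2e^{-t^2/2}=1/(8N).$$

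Now $|\xi_n|^2=\langle v,\xi_n\rangle^2+|\Pi\xi_n|^2$ and $t^2/d\le\frac12$. With probability at least $\frac78$, it follows that

$$|\langle v,\xi_n\rangle|\le\kappa|\Pi\xi_n|\quad\text{for all }n. \tag{14}$$

Let $u_n=\langle v,x_n\rangle$ and $w_n=|\Pi x_n|$. From $\Pi\xi_n=\Pi x_{n-1}-a\Pi x_n$ we get $|\Pi\xi_n|\le w_{n-1}+w_n$. Iterating (9) in the direction $v$ gives

$$u_0=a^Nu_N+\sum_{n=1}^Na^{n-1}\Big(h\zeta(\sqrt d+w_n)+\langle v,\xi_n\rangle\Big).$$

Here $e^{-1}\le a^{n-1}\le1$. On the event (14), inequality (13) therefore implies

$$u_0\ge-|u_N|+H+2\kappa\sum_{n=1}^Nw_n-\kappa\sum_{n=1}^N(w_{n-1}+w_n)\ge H-|u_N|-\kappa w_0.$$

Let $E=\{x:\langle v,x\rangle+\kappa|\Pi x|\ge H/2\}$. As $u_N$ is standard normal, Markov's inequality gives

$$p_0(E)\ge\frac78-\frac2H\ge\frac34,\qquad q(E)\le\frac{2(1+\sqrt2\,t)}H\le\frac1{10}.$$

Hence $\mathrm{TV}\ge\frac12$ and $D_{\rm KL}(q\|p_0)\ge\frac12$. ∎

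**Proof of Theorem 4.4.** For $D>1$, let

$$\phi(x)=\min\Big\{1,\ \big|x+Db/|b|\big|^{2-d}\Big\}.$$

This function takes values in $[0,1]$ and is superharmonic on $\mathbb R^d$. An isotropic Gaussian is a mixture of uniform laws on spheres, so its average of $\phi$ is at most the value at its center. With isotropic covariances, $\phi(z_k)$ is therefore a supermartingale, and

$$\mathbb E_{p_0}\phi\le\phi(m)\le(D+|b|)^{2-d}\le D^{2-d}\frac D{D+|b|}.$$

On the ball $|x|<D-1$ the function $\phi$ is harmonic. The mean value property gives $\mathbb E_q\phi\ge D^{2-d}\,q(|x|<D-1)$. Consequently

$$\mathrm{TV}\ge D^{2-d}\Big(\frac{|b|}{D+|b|}-q(|x|\ge D-1)\Big).$$

The right side does not depend on $N$ or on the covariances. It is positive for large $D$, because $q$ has Gaussian tails. Pinsker's inequality completes the proof. ∎

### A.5. Proof of Proposition 5.1

We use the following result of Brunick & Shreve (2013, Corollary 3.7). Let $X$ be an Itô process on $[0,\infty)$ whose drift $b_t$ and diffusion matrix $a_t=\sigma_t\sigma_t^\top$ satisfy $\mathbb E\int_0^t(|b_u|+\|a_u\|)\,\mathrm du<\infty$ for all $t$. Then the SDE with drift $\mathbb E[b_t|X_t=x]$ and diffusion matrix $\mathbb E[a_t|X_t=x]$ has a weak solution with the same law as $X_t$ at each time.

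On every compact subinterval of $[0,1)$, the training process has a strong solution with bounded second moments, by the usual Lipschitz estimates. The cited result thus applies after a deterministic change of time from $[0,1)$ to $[0,\infty)$. The projected coefficients are those in the proposition. It remains to show that $X_t\to y_1$ in probability.

Put $D_t=X_t-y_t$ and $\Delta_t=f(t,X_t)-f(t,y_t)$, so that $\|\Delta_t\|_1\le\sqrt d\,L(t)\|D_t\|_1$. For $u\le t<1$, let

$$\mathcal E^i_{u,t}=\exp\Big(\int_u^t\frac{\mathrm dB^i_r}{\sqrt{1-r}}-\frac12\int_u^t\frac{\mathrm dr}{1-r}\Big).$$

This variable has mean one and is independent of the past at time $u$. Variation of constants gives

$$D^i_t=\mathcal E^i_{u,t}D^i_u+\int_u^t\mathcal E^i_{r,t}\Delta^i_r\,\mathrm dr. \tag{15}$$

Taking $u=0$ and applying Gronwall's inequality yields

$$\sup_{t<1}\mathbb E\|D_t\|_1\le\mathbb E\|D_0\|_1\exp\Big(\sqrt d\int_0^1L\Big)=:C_1<\infty.$$

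Now fix $u<1$. The first term of (15) tends to $0$ almost surely as $t\to1$, because $\int_u^t(1-r)^{-1}\mathrm dr\to\infty$. The second term has expected $\ell_1$ norm at most $C_1\sqrt d\int_u^1L$, which is arbitrarily small for $u$ near $1$. Hence $D_t\to0$ in probability. Since $y_t\to y_1\sim q$, the proposition follows. ∎
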